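\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=0.9in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\biboptions{numbers,sort&compress}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{exm}{Example}[section]
\newtheorem{asm}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\begin{frontmatter}
\title{Random block sizes accelerate column-block gradient descent for solving nonlinear systems of equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The stochastic column-block gradient descent method combines a random block of Jacobian columns with an exact line search on the linearized residual. Its authors left open how to choose the block size. We show that drawing the size at random accelerates the method, without momentum and without changing the step rule. Let $\mu$ and $L$ be the extreme eigenvalues of $A=J^TJ$, where $J$ is the Jacobian at the solution, and let $\Lambda=\tr A^2/\tr A$. In the worst case every fixed block size, including the full Jacobian, needs order $L/\mu$ iterations per digit of accuracy. With sizes drawn from a generalized arcsine law and columns taken in a randomly rotated basis, the local cost falls to $\sqrt{L\Lambda}/\mu$, up to an arbitrarily small power of $L/\Lambda$. No block-size rule, even an adaptive one, can guarantee a smaller order than $\sqrt{L\Lambda}/\mu$. For ordinary coordinate blocks we prove a polynomial acceleration with a smaller exponent.
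\end{abstract}
\begin{keyword}
Nonlinear equations, Column-block method, Block size, Exact line search, Acceleration.
\end{keyword}
\end{frontmatter}

\section{Introduction}
\label{sec1}

We study the system
\begin{equation}\label{eq:sys}
f(x)=0,
\end{equation}
where $f:\mathbb{R}^n\to\mathbb{R}^m$ is continuously differentiable near a solution $x_*$. Its solutions minimize $\frac12\|f(x)\|^2$.

Newton-type methods for this least-squares problem use the whole Jacobian. So does the gradient descent method of Hao \cite{Hao}, whose step minimizes the linearized residual along the gradient. Jiang, Bao, Xing and Li \cite{JBXL} restricted that step to $q$ random columns and obtained the stochastic column-block gradient descent (SCBGD) method. They named the choice of $q$ as future work, and raised it again in \cite{BJXL}. One of their experiments suggests that withholding columns can even save iterations: on a system with $n=200$, blocks of size $100$ took $11953$ iterations and full gradients took $15507$.

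Let $\mu$ and $L$ be the extreme eigenvalues of $A=\nabla f(x_*)^T\nabla f(x_*)$. For a linear system with unit columns, the theory of parallel coordinate descent \cite{BKBG,RT} gives $O((L+n/q)/\mu)$ iterations per digit. Random subspaces are treated in \cite{KBDT} and, with exact line search, in \cite{RSGD}. These analyses estimate one step at a time and do not go below the order $L/\mu$ of steepest descent \cite{Akaike}. The known ways past this order change the iteration. They add momentum \cite{FR}, or they replace the line search by Chebyshev steps \cite{Young}, arcsine-distributed steps \cite{PZ,Kalousek,AP} or tuned blockwise steps \cite{PY}. Random relaxation of the line search has also been proposed \cite{RS}.

We keep the iteration of \cite{JBXL} and vary only $q$. The answer involves a third quantity $\Lambda\in[\mu,L]$, which is $\tr A^2/\tr A$ or its coordinatewise version.
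\begin{itemize}
\item If the columns are taken in a randomly rotated basis, independent random block sizes give $L^{\alpha}\Lambda^{1-\alpha}/\mu$ iterations per digit, up to logarithms, for every $\alpha\in(\frac12,1)$ (Theorem \ref{th:R}). When $\Lambda=O(\mu)$, this is arbitrarily close in exponent to the conjugate gradient order $\sqrt{L/\mu}$.
\item For the coordinate blocks of \cite{JBXL}, random sizes improve the order $L/\mu$ by a fixed power of $L/\Lambda$ (Theorem \ref{th:C}).
\item For both kinds of blocks, no fixed size improves on the order $L/\mu$ in the worst case, and no rule improves on $\sqrt{L\Lambda}/\mu$ (Theorem \ref{th:lower}).
\end{itemize}
To our knowledge these are the first acceleration results for a method with exact line search that come from the block size alone. We borrow two ideas: that batch size can play the role of step size \cite{SKYL}, and that random steps can be studied through their logarithmic potential \cite{PZ,Kalousek,AP}. The new difficulties are that our steps depend on the iterate and that sampling noise keeps exciting the fast modes.

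We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\nabla f$ for the Jacobian. The positive constants $c,C$ may change from line to line and depend at most on the parameter $\alpha$.

Section \ref{sec2} presents the method and its convergence. Section \ref{sec3} gives the worst-case examples, and Section \ref{sec4} concludes.

\section{Column-block gradient descent with random block sizes}
\label{sec2}

With relaxation parameter one, the iteration of \cite{JBXL} is
\begin{equation}\label{eq:step}
p_k=P_k\nabla f(x_k)^Tf(x_k),\qquad \eta_k=\frac{\|p_k\|^2}{\|\nabla f(x_k)p_k\|^2},\qquad x_{k+1}=x_k-\eta_kp_k ,
\end{equation}
where we set $\eta_k=1$ if $p_k=0$. Here $P_k$ is a fresh random orthogonal projector of rank $q_k$. We consider two samplings.
\begin{itemize}
\item[(C)] $P_k$ projects onto $q_k$ coordinates chosen uniformly without replacement, as in \cite{JBXL}.
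\item[(R)] $P_k$ projects onto a uniformly random $q_k$-dimensional subspace, as in \cite{KBDT}. This is (C) in a randomly rotated basis.
\end{itemize}
In both cases a step uses $q_k$ directional derivatives of $f$, which we call columns.

\begin{asm}\label{asm}
The map $f$ is continuously differentiable near $x_*$, $f(x_*)=0$, and $J=\nabla f(x_*)$ has full column rank. The matrix $A=J^TJ$ has extreme eigenvalues $\mu$ and $L$.

i) Under \textup{(R)}, $\tr A=n$, and we put $\Lambda=\tr A^2/n$.

ii) Under \textup{(C)}, all columns of $J$ have norm one, and we put $\Lambda=\max_i(A^2)_{ii}$.
\end{asm}

Condition i) is only a normalization, since \eqref{eq:step} is unchanged when $f$ is multiplied by a constant. Condition ii) is the usual scaling of the unknowns. In both cases
\begin{equation}\label{eq:basic}
\mu\le1\le\Lambda\le L,\qquad L^2\le\tr A^2\le n\Lambda .
\end{equation}

The method is motivated by the following rough calculation. Let $f$ be affine, let $r$ be the gradient, and put $\rho=r^TAr/\|r\|^2$ and $\theta=q/n$. If all quadratic forms in $p$ are replaced by their means, then \eqref{eq:step} is on average a full gradient step of length about $1/(\rho+1/\theta-1)$. So the block size adds a term of our choice to the inverse Cauchy step $\rho$. We choose its law so that long steps are frequent but no eigencomponent tends to grow, whatever the value of $\rho$.

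\begin{algorithm}[H]
\caption{SCBGD with random block sizes}\label{alg}
\begin{algorithmic}[1]
\State \textbf{parameters:} $\alpha\in(\frac12,1)$, $\ell\in[1,L]$
\State \textbf{initialization:} $x_0\in\mathbb{R}^n$
\For{$k=0,1,2,\dots$}
\State Draw $t_k$ independently, with $t_k/(16L)\sim\mathrm{Beta}(\alpha,1-\alpha)$, and set $q_k=\lceil n/(t_k+\ell)\rceil$
\State Draw $P_k$ of rank $q_k$ and compute $x_{k+1}$ by \eqref{eq:step}
\EndFor
\end{algorithmic}
\end{algorithm}

We say that the method has \emph{time constant} $T$ if the following holds. For each $\zeta\in(0,1)$ there is a neighborhood of $x_*$, equal to $\mathbb{R}^n$ when $f$ is affine, such that from every $x_0$ in it, with probability at least $1-\zeta$,
\begin{equation}\label{eq:rate}
\|f(x_k)\|\le C\zeta^{-C}\sqrt{L/\mu}\;e^{-k/T}\|f(x_0)\|\qquad\text{for all }k\ge0 .
\end{equation}

Below, $t$ has the law of $t_k$, and
\[
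w_\lambda=(\lambda/L)^\alpha,\qquad R=L^\alpha\ell^{1-\alpha}.
\]
On $(0,8L]$ the density of $t$ lies between $\frac{\sin\pi\alpha}{\pi}(16L)^{-\alpha}t^{\alpha-1}$ and twice this function. Hence
\begin{equation}\label{eq:tail}
\Prob\big(\lambda/|t-x|\ge z\big)\le Cw_\lambda z^{-\alpha}\qquad(0\le x\le L,\ \lambda,z>0).
\end{equation}
The next lemma records two classical properties of the generalized arcsine law.

\begin{lem}\label{lem:law}
For $y>0$ and $0\le x\le L$,
\[
\E\frac1{t+y}=y^{\alpha-1}(y+16L)^{-\alpha},\qquad \E\log|1-x/t|=\pi\cot(\pi\alpha)\,\Prob(t\le x).
\]
\end{lem}
\begin{proof}
Rescale so that $16L=1$. The substitution $t=z/(1+z)$ turns the first mean into
\[
\frac{\sin\pi\alpha}{\pi}\int_0^\infty\frac{z^{\alpha-1}\,dz}{y+(1+y)z}=y^{\alpha-1}(1+y)^{-\alpha}.
\]
By integration and analytic continuation, $\E\log(1+z/t)=\int_0^zy^{\alpha-1}(1+y)^{-\alpha}dy$ for $\operatorname{Im}z>0$. Let $z\to-x$ vertically and take real parts. The right side tends to $\cos(\pi\alpha)\int_0^xy^{\alpha-1}(1-y)^{-\alpha}dy$, as claimed.
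\end{proof}

Since $\alpha>\frac12$, the cotangent is negative. This contraction survives any nonnegative shift of $t$ and small relative errors in the step.

\begin{lem}\label{lem:mult}
There are $\gamma,s\in(0,\frac14]$, depending only on $\alpha$, with the following property. For $0<\lambda\le L$ and $y\ge0$, put $u=\lambda/(t+y)$ and $\chi=|1-u|+\gamma u$. Then for all $X,Y\ge0$,
\[
\E\big(\chi^2X+(1+5u)Y\big)^{s/2}\le(X+Y)^{s/2}-cw_\lambda X^{s/2}\one_{\{y\le4\lambda\}}+Cw_\lambda Y^{s/2}.
\]
\end{lem}
\begin{proof}
We first show that
\begin{equation}\label{eq:chi}
\E\chi^s\le1-cw_\lambda\one_{\{y\le4\lambda\}}.
\end{equation}
If $y\ge\lambda$, then $u\le1$ and $\chi^s\le1-su/2$. Lemma \ref{lem:law} gives $\E u\ge cw_\lambda$ when $y\le4\lambda$, so \eqref{eq:chi} holds.

If $y<\lambda$, put $x=\lambda-y$. Then $\log|1-u|=\log|1-x/t|-\log(1+y/t)$. Since $\max(x,y)\ge\lambda/2$, Lemma \ref{lem:law} gives
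\[
\E\log|1-u|\le\pi\cot(\pi\alpha)\Prob(t\le x)-(\log2)\Prob(t\le y)\le-cw_\lambda .
\]
Both $u\le\lambda/t$ and $\tilde u=u/|1-u|=\lambda/|t-x|$ obey the tail bound \eqref{eq:tail}. Integrating it gives $\E\log(1+\gamma\tilde u)\le C\gamma^\alpha w_\lambda$. As $\chi=|1-u|(1+\gamma\tilde u)$, a small $\gamma$ gives $\E\log\chi\le-cw_\lambda$. Moreover $(1+\tilde u)^{-1}\le\chi\le1+2u$. So for $s\le\frac14$, Taylor's formula yields
\[
\chi^s\le1+s\log\chi+s^2\big(\psi(2u)+\psi(\tilde u)\big),\qquad \psi(z)=(1+z)^{1/4}\log^2(1+z).
\]
By \eqref{eq:tail}, $\E[\psi(2u)+\psi(\tilde u)]\le Cw_\lambda$. A small $s$ now gives \eqref{eq:chi}.

Next let $H(z)=(z+Y)^{s/2}-z^{s/2}$. This function is nonincreasing, and both $H(z)$ and $|zH'(z)|$ lie in $[0,Y^{s/2}]$. Since $\chi\ge1-u$, it follows that $H(\chi^2X)\le H(X)+4Y^{s/2}\min(1,u)$. By concavity,
\[
\big(\chi^2X+(1+5u)Y\big)^{s/2}\le\chi^sX^{s/2}+H(\chi^2X)+Y^{s/2}\big((1+5u)^{s/2}-1\big).
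\]
By \eqref{eq:tail}, both $\min(1,u)$ and $(1+5u)^{s/2}-1$ have mean at most $Cw_\lambda$. Take expectations and use \eqref{eq:chi}.
\end{proof}

We now fix notation for one step on the linearized system $J(x-x_*)=0$. Let $r=A(x-x_*)\ne0$, $p=Pr$ and $\theta=q/n$, and let a superscript $+$ denote values after the step. Then $r^+=r-\eta Ap$. Put
\[
a=r^TAr,\qquad\rho=\frac a{\|r\|^2},\qquad G_\lambda=r^T(A+\lambda I)^{-1}r,\qquad D=\eta\|p\|^2=\eta\,p^Tr=\eta^2p^TAp .
\]
Thus $G_0$ is the squared residual and $G_0^+=G_0-D$. Under (R), rotational symmetry gives
\begin{equation}\label{eq:rep}
p=\vartheta\big(r+\sqrt\epsilon\,\|r\|\,\xi\big),\qquad\epsilon=1/\vartheta-1 ,
\end{equation}
where, given $q<n$, the variable $\vartheta$ has law $\mathrm{Beta}(\frac q2,\frac{n-q}2)$ and $\xi$ is an independent uniform unit vector orthogonal to $r$. The mean of $\vartheta$ is $\theta$ and its variance is at most $2\theta^2/q$.

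A \emph{grid} of ratio $\beta\in(1,2]$ is the set $\mathcal G=\{\ell\beta^j:j\ge0\}\cap[\ell,L]$. For $\lambda\in\mathcal G$, let $v_\lambda$ be the component of $r$ belonging to the eigenvalues in $[\lambda,\beta\lambda)$. The next lemma turns control of these components into a rate.

\begin{lem}\label{lem:crit}
Let Assumption \ref{asm} hold, and let $s\in(0,\frac12]$ and the grid ratio depend only on $\alpha$. Take either $Z_\lambda=\|v_\lambda\|^2$ or $Z_\lambda=\|v_\lambda\|^2+\ell G_\lambda$, and put
\[
y_\lambda=(\lambda Z_\lambda/\ell)^{s/2},\qquad N=(\|r\|^2+a/\ell)^{s/2}.
\]
Suppose that for every $r\neq0$ there are events $\mathcal E_\lambda$ with $\Prob(\mathcal E_\lambda^c)\le\ell/L$ and
\begin{equation}\label{eq:crit}
\sum_{\lambda\in\mathcal G}\frac{\E[y_\lambda^+\one_{\mathcal E_\lambda}]-y_\lambda}{w_\lambda}\le-cN+C\log(L/\ell)\,\|r\|^s .
\end{equation}
If $L/\ell$ exceeds a constant depending only on $\alpha$, then Algorithm \ref{alg} has time constant $C\log^C(L/\ell)\,R/\mu$.
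\end{lem}
\begin{proof}
\emph{Exceptional events.} We have $y_\lambda\le N$ and $y_\lambda/w_\lambda\le2(R/\ell)\|r\|^s$. The function $\sqrt{Z_\lambda}$ is a seminorm of $r$, and its value at $\eta Ap$ is at most $\sqrt{3\lambda D}$. Hence $y_\lambda^+\le y_\lambda+(3\lambda^2D/\ell)^{s/2}$ always holds. H\"older's inequality, together with $s\le\alpha$ and $\lambda\ge\ell$, gives
\[
\frac{\E[y_\lambda^+\one_{\mathcal E^c_\lambda}]}{w_\lambda}\le\Big(\frac\ell L\Big)^{1-\alpha}N+\Big(\frac\ell L\Big)^{1-s/2-\alpha}(3\ell\,\E D)^{s/2}\le\Big(\frac\ell L\Big)^{1-\alpha}N+(3R\,\E D)^{s/2}.
\]
The grid has $O(\log(L/\ell))$ points, so for large $L/\ell$ the terms containing $N$ are absorbed by \eqref{eq:crit}. Thus a constant multiple $V$ of $\sum_\lambda y_\lambda/w_\lambda$ satisfies, with $K=C\log(L/\ell)$,
\begin{equation}\label{eq:V}
V\le K(R/\ell)\|r\|^s,\qquad \E V^+\le V-N+K\|r\|^s+K(R\,\E D)^{s/2}.
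\end{equation}

\emph{Expected decrease.} For both samplings, $\E[\|p\|^2\mid t]=\theta\|r\|^2$ and $\E[p^TAp\mid t]\le3(\theta^2a+\theta\|r\|^2)$. Under (R) this follows from \eqref{eq:rep}. Under (C) it follows from $\E[PAP\mid t]=\theta\frac{q-1}{n-1}A+\theta\frac{n-q}{n-1}I$. Since $D=\|p\|^4/p^TAp$ when $p\neq0$, the Cauchy--Schwarz inequality and Lemma \ref{lem:law} give
\[
\E D\ge\frac{\|r\|^2}3\,\E\frac1{t+\ell+\rho}\ge\frac{\|r\|^2}{54R(1+\rho/\ell)}.
\]
Equivalently, $\|r\|^{2s}\le N(54R\,\E D)^{s/2}$. Hence $(K+1)\|r\|^s\le N+CK^2(R\,\E D)^{s/2}$, and \eqref{eq:V} becomes
\[
\E V^+\le V-\|r\|^s+(K_1R\,\E D)^{s/2},\qquad K_1=(CK^2)^{2/s}.
\]

\emph{A Lyapunov function.} Put $\Phi=V+(K_1R/\mu)(\mu G_0)^{s/2}$. By concavity,
\[
\E(\mu G_0^+)^{s/2}\le(\mu G_0)^{s/2}\Big(1-\frac s2\frac{\E D}{G_0}\Big),\qquad
(K_1R\,\E D)^{s/2}\le(\mu G_0)^{s/2}\Big(1-\frac s2+\frac s2\frac{K_1R\,\E D}{\mu G_0}\Big).
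\]
In $\E\Phi^+$ the terms containing $\E D$ cancel. Since $\mu G_0\le\|r\|^2$, we get $\E\Phi^+\le\Phi-\frac s2\|r\|^s$. Also
\begin{equation}\label{eq:Phi}
\frac{K_1R}\mu(\mu G_0)^{s/2}\le\Phi\le\frac{2K_1R}\mu\|r\|^s\le\frac{2K_1R}\mu(LG_0)^{s/2}.
\end{equation}
Therefore $\E\Phi^+\le(1-2s/T)\Phi$ with $T=8K_1R/\mu$.

\emph{The nonlinear system.} As $x\to x_*$, we have $\nabla f(x)\to J$ and $\nabla f(x)^Tf(x)=A(x-x_*)+o(\|x-x_*\|)$. For injective $M$, the map $(M,p)\mapsto\|p\|^2p/\|Mp\|^2$ extends continuously to $p=0$ and is homogeneous of degree one in $p$. So \eqref{eq:step} differs from the linearized step by $o(\|x-x_*\|)$, uniformly in $P$. As a function of $x-x_*$, $\Phi$ is continuous, homogeneous of degree $s$, and positive away from zero. Hence the true step satisfies $\E\Phi^+\le e^{-s/T}\Phi$ in a ball around $x_*$, and everywhere if $f$ is affine.

Thus $e^{sk/T}\Phi(x_k)$, stopped on leaving this ball, is a nonnegative supermartingale. With probability at least $1-\zeta$ it never exceeds $\Phi(x_0)/\zeta$. If $x_0$ is close enough to $x_*$, this bound excludes leaving the ball. Now \eqref{eq:rate} follows from \eqref{eq:Phi} and $\|f(x)\|^2=(1+o(1))G_0$.
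\end{proof}

\begin{thm}\label{th:R}
Let Assumption \ref{asm} hold with sampling \textup{(R)}. Fix $\alpha\in(\frac12,1)$, and let $L/\Lambda$ exceed a constant depending only on $\alpha$. Then Algorithm \ref{alg} with $\ell=\Lambda\log^2(L/\Lambda)$ has time constant
\[
T=C\,\frac{L^\alpha\Lambda^{1-\alpha}}{\mu}\,\log^C\frac L\Lambda .
\]
\end{thm}
\begin{proof}
Take $\gamma,s$ from Lemma \ref{lem:mult}, the grid of ratio $1+\gamma/4$, and $Z_\lambda=\|v_\lambda\|^2+\ell G_\lambda$. The decrease of the second term will pay for the noise entering the first. Fix $\lambda\in\mathcal G$ and write
\[
v=v_\lambda,\qquad M=(A+\lambda I)^{-1},\qquad\Theta=\log(L/\Lambda),\qquad u=\frac\lambda{t+\ell+\rho}\ge\frac{\lambda}{18L}.
\]
Put $h=\eta\vartheta$ and $d=h\sqrt\epsilon\,\|r\|$. By \eqref{eq:rep},
\begin{equation}\label{eq:h}
\eta p=hr+d\xi,\qquad d^2=h\epsilon D,\qquad\frac1h=\rho+2\sqrt\epsilon\,\frac{\xi^TAr}{\|r\|}+\epsilon\,\xi^TA\xi .
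\end{equation}

\emph{The good event.} Condition on $t$. By \eqref{eq:basic}, $L/n\le\Lambda/L$, so $1/q=O(\Lambda/L)$ and $\theta(t+\ell)=1+O(\Lambda/L)$. The variable $\xi^TA\xi$ has mean $(n-\rho)/(n-1)$ and variance $O(\Lambda/n)$, and $\E(\xi^TAr)^2\le La/(n-1)$. Therefore each of
\[
\vartheta(t+\ell)-1,\qquad\xi^TA\xi-1,\qquad\xi^TAr/\sqrt a
\]
has second moment $O(\Lambda/L)$. Since $\ell$ is large, Markov's inequality and \eqref{eq:h} show that, except with probability $C\Lambda/L$,
\begin{equation}\label{eq:good}
|h\lambda/u-1|\le\gamma/4,\qquad d^2\le2D .
\end{equation}
For any fixed matrix $W\neq0$, the ratio $\|W\xi\|^2/\|W\|_F^2$ is a convex combination of squares of one-dimensional marginals of $\xi$. These marginals are sub-Gaussian with parameter $O(n^{-1/2})$ \cite[Theorem 3.4.6]{Vershynin}. Hence $\|W\xi\|^2\le C\Theta\|W\|_F^2/n$ except with probability $2e^{-\Theta}$. Let $\mathcal E_\lambda$ be the event that \eqref{eq:good} holds and that this bound holds for $W=A$, $(Av)^T$, $(A^2v)^T$ and $(Mr)^T$. Then $\Prob(\mathcal E_\lambda^c)\le C\Lambda/L\le\ell/L$.

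\emph{One step on $\mathcal E_\lambda$.} From $r^+=(I-hA)r-dA\xi$ we get
\[
\|v^+\|^2\le\|(I-hA)v\|^2+2d\,|\xi^TA(I-hA)v|+d^2\|A\xi\|^2 .
\]
By \eqref{eq:good}, $\|(I-hA)v\|\le(|1-u|+\frac34\gamma u)\|v\|$. Since $n^{-1/2}\le\sqrt\Lambda/L$ and $(1+u)\lambda/L\le19u$, the other two terms are together at most
\[
Cd\sqrt{\Theta\Lambda}\,u\|v\|+C\Theta\Lambda d^2\le(\gamma u/4)^2\|v\|^2+C\ell D/\Theta .
\]
For large $\Theta$, with $\chi=|1-u|+\gamma u$, this gives
\begin{equation}\label{eq:vplus}
\|v^+\|^2\le\chi^2\|v\|^2+\ell D/2 .
\end{equation}
Next, $AM=I-\lambda M$ and $AMA\preceq A$. The exact line search therefore gives
\[
G_\lambda^+=G_\lambda-2\eta\,p^TAMr+\eta^2p^TAMAp\le G_\lambda-D+2\lambda hG_\lambda+2\lambda d\,\xi^TMr .
\]
As $\|Mr\|^2\le G_\lambda/\lambda$, the last term is at most $D/2+C\Theta\lambda G_\lambda/n$. We have $\lambda/n\le18u\Lambda/L$, so $C\Theta\lambda/n\le u$ for large $L/\Lambda$. Also $2\lambda h\le4u$. Thus $G_\lambda^+\le(1+5u)G_\lambda-D/2$. Multiply by $\ell$ and add \eqref{eq:vplus} to obtain
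\[
Z_\lambda^+\le\chi^2\|v\|^2+(1+5u)\,\ell G_\lambda\qquad\text{on }\mathcal E_\lambda .
\]

\emph{Summation.} Apply Lemma \ref{lem:mult} with $y=\ell+\rho$, and use $\lambda G_\lambda\le\|r\|^2$. With $\mathcal G'=\{\lambda\in\mathcal G:4\lambda\ge\ell+\rho\}$, the left side of \eqref{eq:crit} is at most
\[
-c\sum_{\lambda\in\mathcal G'}(\lambda\|v_\lambda\|^2/\ell)^{s/2}+C\log(L/\ell)\|r\|^s .
\]
Every eigenvalue outside the bands indexed by $\mathcal G'$ is at most $\ell+\rho/2$. Hence $a\le2\ell\|r\|^2+4\sum_{\mathcal G'}\lambda\|v_\lambda\|^2$. By subadditivity of $z\mapsto z^{s/2}$,
\[
N\le3\|r\|^s+4\sum_{\lambda\in\mathcal G'}(\lambda\|v_\lambda\|^2/\ell)^{s/2}.
\]
This proves \eqref{eq:crit}, and Lemma \ref{lem:crit} completes the proof.
\end{proof}

Under (C) the gradient may sit on a few coordinates, and then the step length does not concentrate. One-sided bounds on it still suffice when $\alpha$ is close to one.

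\begin{thm}\label{th:C}
There is an absolute constant $\alpha\in(\frac12,1)$ with the following property. Let Assumption \ref{asm} hold with sampling \textup{(C)}, and let $L/\Lambda$ exceed an absolute constant. Then Algorithm \ref{alg} with $\ell=L^{7/8}\Lambda^{1/8}$ has time constant
\[
T=C\,\frac L\mu\Big(\frac\Lambda L\Big)^{(1-\alpha)/9}.
\]
\end{thm}
\begin{proof}
In this proof $\alpha\ge\frac34$, and constants are absolute. Put $b=L/\ell=(L/\Lambda)^{1/8}$, which is large. Use the grid of ratio $2$, $s=\frac12$ and $Z_\lambda=\|v_\lambda\|^2$. Condition on $t$. By \eqref{eq:basic},
\[
\frac1{17L}\le\frac1{t+\ell}\le\theta\le\frac2{t+\ell}\le\frac{2b}L\le\frac12 .
\]
Put $\xi=p-\theta r$ and $h=\eta\theta$, so that $r^+=(I-hA)r-\eta A\xi$. The indicator vector of the block has covariance at most $2\theta I$. Hence $\E\|A\xi\|^2\le2\theta\Lambda\|r\|^2$.

\emph{An upper bound on $h$.} Let $\Gamma=\Lambda b^4$. Split $A=A_1+A_2$ into its spectral parts on $[0,\Gamma]$ and $(\Gamma,L]$. Since $A_2\preceq A^2/\Gamma$, the diagonal entries of $A_1$ lie in $[\frac34,1]$. Let $O$ be the off-diagonal part of $A_1$. For a uniform $j$-element set $S$ of coordinates, with projector $P_S$ and $p_S=P_Sr$, define
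\[
\omega_j=\E\frac{\|P_SOp_S\|^2}{\|p_S\|^2}\qquad(0/0=0).
\]
Then $\omega_1=0$. Since $O$ has zero diagonal, for $2\le j\le q$ we have
\[
\omega_j\le\E\sum_{i\in S}\frac{(Op_{S\setminus\{i\}})_i^2}{\|p_{S\setminus\{i\}}\|^2}\le\frac j{n-j+1}\,\E\frac{\|Op_{S'}\|^2}{\|p_{S'}\|^2}\le2\theta\big(2\Gamma(1+\sqrt{\omega_{j-1}})+2\big).
\]
Here $S'$ is a uniform $(j-1)$-element set, and the last step uses $\|Ox\|^2\le2\Gamma x^TA_1x+2\|x\|^2$. Induction gives $\omega_q\le12\theta\Gamma\le24b^{-3}$. By Markov's inequality, the event
\[
\mathcal E=\big\{|p^TOp|\le\tfrac14\|p\|^2,\quad\|A\xi\|^2\le4b\theta\Lambda\|r\|^2\big\}
\]
has conditional probability at least $1-1/b$. On it, $\frac12\|p\|^2\le p^TA_1p\le\frac54\|p\|^2$. Thus $\eta\le2$, and
\begin{equation}\label{eq:upper}
h\le4/t,\qquad\eta\|A\xi\|\le6b^{-3}\|r\| .
\end{equation}

\emph{A lower bound on $h$.} Suppose that $\rho\ge2\ell$. Put $z=\sum_{\lambda}v_\lambda$ and $\hat\rho=a/\|z\|^2\ge\ell$. Then $\|z\|^2\ge(a-\ell\|r\|^2)/L\ge\|r\|^2/b$ and $\theta a\ge2\|r\|^2/(17b)$. On $\mathcal E$, for large $b$,
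\[
p^TA_2p\le2\theta^2a+\frac{2\|A\xi\|^2}\Gamma\le3\theta^2a,\qquad|\xi^Tz|\le\frac{\|A\xi\|\,\|z\|}\ell\le9b^{-2}\theta\|z\|^2 .
\]
In particular $p^TPz=p^Tz\ge\theta\|z\|^2/2$. With conditional probability at least $\frac13$, both $\mathcal E$ and $\|Pz\|^2\le2\theta\|z\|^2$ hold. In that case $\|p\|^2\ge\theta\|z\|^2/8$, and
\begin{equation}\label{eq:lower}
\frac1h=\frac{p^TAp}{\theta\|p\|^2}\le\frac5{4\theta}+24\hat\rho\le26(t+\hat\rho).
\end{equation}

\emph{Averaging over $t$.} Let $\chi_\lambda=\max_{\lambda\le x\le2\lambda}|1-hx|$. By \eqref{eq:upper}, on $\mathcal E$ we have $\chi_\lambda\le8\lambda/t$ if $t<8\lambda$, and $\chi_\lambda=1-h\lambda$ otherwise. The density bound for $t$ and Lemma \ref{lem:law} give
\[
\Prob(t<8\lambda)\le\E\big[(8\lambda/t)^{1/2}\one_{\{t<8\lambda\}}\big]\le8(1-\alpha)w_\lambda,\qquad\E\frac\lambda{t+8\lambda}\ge\frac{w_\lambda}{24}.
\]
Together with \eqref{eq:lower}, these yield
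\[
\Delta_\lambda:=\frac{\E[(\chi_\lambda^{1/2}-1)\one_{\mathcal E}]}{w_\lambda}\le C(1-\alpha)-c\,\one_{\{\rho\ge2\ell,\ 8\lambda\ge\hat\rho\}} .
\]
On $\mathcal E$ we have $\|v_\lambda^+\|^{1/2}\le\chi_\lambda^{1/2}\|v_\lambda\|^{1/2}+(6b^{-3}\|r\|)^{1/2}$. Also $(\lambda/\ell)^{1/4}/w_\lambda\le b$. So, with $\mathcal E_\lambda=\mathcal E$, the left side of \eqref{eq:crit} is at most $\sum_\lambda\Delta_\lambda y_\lambda+\|r\|^{1/2}$.

If $\rho<2\ell$, then $y_\lambda\le N\le2\|r\|^{1/2}$ and \eqref{eq:crit} follows. If $\rho\ge2\ell$, then $\sum_\lambda\lambda\|v_\lambda\|^2\ge a/4$, and the terms with $8\lambda<\hat\rho$ contribute at most $a/8$. Hence $\sum_{8\lambda\ge\hat\rho}y_\lambda\ge cN$. On the other hand $\lambda\|v_\lambda\|^2\le a\lambda/\hat\rho$, so a geometric series gives $\sum_{8\lambda<\hat\rho}y_\lambda\le CN$. Fixing $\alpha$ close enough to one, we obtain $\sum_\lambda\Delta_\lambda y_\lambda\le-cN$, and \eqref{eq:crit} holds again. Lemma \ref{lem:crit} now applies with $R=L(\Lambda/L)^{(1-\alpha)/8}$.
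\end{proof}

The acceleration costs almost no extra columns. The standard bound for $q=1$ is $O(n/\mu)$ columns per digit.

\begin{cor}\label{cor:cols}
Under the hypotheses of Theorem \ref{th:R}, the expected number of columns used in $T$ iterations is at most $C(n/\mu)\log^C(L/\Lambda)$. If moreover $A$ is a multiple of $I+E$ with $E\succeq0$ and $\|E\|_F^2\le n$, then $T\le C(L/\mu)^\alpha\log^C(L/\mu)$.
\end{cor}
\begin{proof}
Lemma \ref{lem:law} and $R\le L\le n$ give $\E q_k\le1+n/R\le2n/R$. In the second case $\Lambda=\tr A^2/\tr A\le4\mu$.
\end{proof}

\section{Worst-case examples}
\label{sec3}

A \emph{block-size rule} chooses $q_k$ before $P_k$ is drawn. It may use $f$, the whole past and additional randomness. We test such rules on linear systems whose dynamics has a deterministic limit, in the spirit of the high-dimensional analysis of adaptive stochastic gradient methods in \cite{HighLine}.

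\begin{exm}\label{ex}
Let $d$ be a power of two, and let $H$ be an orthogonal $d\times d$ matrix with entries $\pm d^{-1/2}$. Let $\lambda_1,\dots,\lambda_d$ have minimum $\mu>0$, maximum $L$, mean one and empirical distribution $\nu$. For $M\ge1$ put
\[
n=Md,\qquad A=I_M\otimes H\operatorname{diag}(\lambda_i)H^T,\qquad f(x)=A^{1/2}x .
\]
Given a probability measure $\sigma_0$ on the spectrum, choose $x_0$ so that $Ax_0$ is a unit vector that consists of $M$ equal blocks and has spectral measure $\sigma_0$.
\end{exm}

Here the spectral measure of a vector assigns to each eigenvalue the squared norm of the corresponding component. Every function of $A$ has constant diagonal. So Assumption \ref{asm} holds for both samplings, with $\Lambda=\int\lambda^2d\nu$. For a measure $\sigma$ on the spectrum, with mass $|\sigma|$ and mean $\rho=\int\lambda\,d\sigma/|\sigma|$, define
\begin{equation}\label{eq:T}
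\mathcal T_\theta\sigma=(1-h\lambda)^2\sigma+h^2\epsilon\,|\sigma|\,\lambda^2\nu,\qquad\epsilon=\frac1\theta-1,\qquad h=\frac1{\rho+\epsilon}.
\end{equation}
Since $h/\theta\in[1/L,1/\mu]$, this map extends continuously to $\theta=0$ and to $\sigma=0$.

\begin{lem}\label{lem:limit}
In Example \ref{ex}, run \eqref{eq:step} with either sampling and any block-size rule, and put $\sigma_{j+1}=\mathcal T_{q_j/n}\sigma_j$. For fixed $k$ and $M\to\infty$,
\[
\|f(x_k)\|^2-\int\lambda^{-1}d\sigma_k\longrightarrow0
\]
in probability, uniformly over the rule and over $\sigma_0$.
\end{lem}
\begin{proof}
Consider one of the first $k$ steps, and condition on the past and on $q$. We claim that, for each fixed function $\phi$ and $W=\phi(A)$,
\begin{equation}\label{eq:lln}
r^TWp=\theta\,r^TWr+o(1),\qquad p^TWp=\theta^2r^TWr+\theta(1-\theta)\|r\|^2\!\int\!\phi\,d\nu+o(1),
\end{equation}
uniformly in probability. Under (R) this follows from \eqref{eq:rep} and Chebyshev's inequality.

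Under (C), the bound $\eta\le1/\mu$ and the block structure of $A$ give $\|r\|_\infty=O(n^{-1/2})$. The means agree with \eqref{eq:lln} because $W$ has constant diagonal. Exchanging one sampled index changes either form by $O(1/n)$. Revealing the indices one at a time therefore gives a martingale with at most $n$ increments of size $O(1/n)$. So the variances are $O(1/n)$, which proves \eqref{eq:lln}.

Fix $\delta>0$. If $\theta\|r\|^2\ge\delta$, then \eqref{eq:lln} with $W=I$ and $W=A$ gives $\eta=h/\theta+o(1)$. Taking for $W$ the spectral projectors, we see that the step acts on the spectral measure of $r$ as $\mathcal T_\theta$, up to $o(1)$. If $\theta\|r\|^2<\delta$, both the step and $\mathcal T_\theta$ change this measure by $O(\sqrt\delta)+o(1)$. Let $\delta\to0$, and iterate using the uniform continuity of $\mathcal T$ on bounded sets.
\end{proof}

\begin{thm}\label{th:lower}
There is an absolute constant $C$ with the following property. For all $L\ge4$, $0<\mu\le\frac1{80}$, $k\ge1$ and $\zeta\in(0,1)$, there is a linear system satisfying Assumption \ref{asm} with $1\le\Lambda\le3$ for which the following hold under both samplings.

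i) For each fixed block size $q\in\{1,\dots,n\}$ there is $x_0\ne x_*$ such that, with probability at least $1-\zeta$,
\[
\|f(x_k)\|\ge\frac12\Big(\frac{L-\mu}{L+\mu}\Big)^k\|f(x_0)\| .
\]

ii) There is $x_0\ne x_*$ such that, for every block-size rule, with probability at least $1-\zeta$,
\[
\|f(x_k)\|\ge C^{-1}\exp\Big(-\frac{Ck\mu}{\sqrt{L\Lambda}}\Big)\|f(x_0)\| .
\]
\end{thm}
\begin{proof}
We use Example \ref{ex}. By Lemma \ref{lem:limit}, it suffices to bound the recursion \eqref{eq:T} and then take $M$ large.

\emph{The spectrum.} The map $\lambda(z)=\frac{L+1}2-\frac{L-1}4(z+z^{-1})$ sends the unit circle onto $[1,L]$. Let $z_0\in(0,1)$ solve $\lambda(z_0)=-1$, so that $z_0\ge e^{-C/\sqrt L}$. Push the Poisson measure at $z_0$ forward by $\lambda$, and let $\omega$ be the $(k+1)$-point Gaussian quadrature of the resulting probability measure. If $Q$ is a real polynomial of degree at most $k$, then $z^kQ(\lambda(z))$ is a polynomial in $z$. Its squared modulus is subharmonic, so
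\begin{equation}\label{eq:growth}
Q(-1)^2\le e^{Ck/\sqrt L}\int Q^2d\omega .
\end{equation}
Among the $\lambda_i$, take $\lceil d/L^2\rceil$ copies of $L$, and one copy each of $\mu$, $L/2$ and the nodes of $\omega$. Give the remaining $\lambda_i$ a common value that makes the mean one. This value tends to $L/(L+1)$ as $d\to\infty$. For large $d$, the measure $\lambda^2\nu$ therefore has total mass $\Lambda\le3$, mass at least $\frac12$ at $L$, and mass at least $\frac12$ in $[0,1]$. Consequently
\begin{equation}\label{eq:spread}
\int(\lambda-y)^2\lambda^2d\nu\ge(L-1)^2/4\ge L^2/8\qquad\text{for all real }y .
\end{equation}

\emph{Proof of i).} Let $\theta=q/n<1$. By Brouwer's theorem, $\sigma\mapsto\mathcal T_\theta\sigma/|\mathcal T_\theta\sigma|$ has a fixed point $\sigma_0$ among the probability measures on the spectrum. Write $\mathcal T_\theta\sigma_0=\varrho\sigma_0$. The second term of \eqref{eq:T} forces $\sigma_0$ to charge every eigenvalue. Hence
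\[
\varrho\ge\max\{(1-h\mu)^2,(1-hL)^2\}\ge\Big(\frac{L-\mu}{L+\mu}\Big)^2,
\]
and $\sigma_k=\varrho^k\sigma_0$ by homogeneity. For $q=n$, the classical choice $\sigma_0=\frac12(\delta_\mu+\delta_L)$ gives the same conclusion.

\emph{Proof of ii).} Let $\sigma_0$ be proportional to $\lambda\,(\delta_\mu+\delta_{L/2}+\delta_L+\omega)$, and let $V_j$ be the variance of $\sigma_j/|\sigma_j|$. We claim that $V_j\ge V_*:=L/40$ for all $j$ and all block sizes. This extends Akaike's observation \cite{Akaike} that the variance does not decrease under full steps. The atoms at $L/2$ and $L$ give $V_0\ge L^2/72\ge V_*$.

Let $\sigma$ be a probability measure with mean $\rho$ and variance $V\ge V_*$. The measure $h^{-2}\mathcal T_\theta\sigma$ has mass $Z=V+\epsilon^2+\epsilon\Lambda$. Let $\rho^+$ and $V^+$ be its mean and variance after normalization. By \eqref{eq:spread},
\[
ZV^+\ge F+\epsilon L^2/8,\qquad F=\int(\lambda-\rho^+)^2(\lambda-\rho-\epsilon)^2d\sigma .
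\]
If $\epsilon\le2L$, use $x^2\ge2V_*x-V_*^2$ and $\int(\lambda-\rho^+)(\lambda-\rho-\epsilon)\,d\sigma\ge V-\epsilon L$. These give $F\ge V_*(V-2\epsilon L)$. If $\epsilon>2L$, then $F\ge(\epsilon-L)^2V\ge V_*(\epsilon^2-2\epsilon L)$, while $V\le\epsilon L$. In both cases $F\ge V_*Z-5V_*\epsilon L$. Since $5V_*=L/8$, we get $V^+\ge V_*$, which proves the claim.

As $V\le L\rho$, every step satisfies $h_j\le40$. Let $Q(\lambda)=\prod_{j<k}(1-h_j\lambda)$. By \eqref{eq:T}, $\sigma_k\ge Q^2\sigma_0$, and step $j$ decreases $\int\lambda^{-1}d\sigma$ by $h_j|\sigma_j|$. Therefore
\begin{equation}\label{eq:energy}
\frac14\Big(Q(\mu)^2+\int Q^2d\omega\Big)\le\frac{\int\lambda^{-1}d\sigma_k}{\int\lambda^{-1}d\sigma_0}\le1 .
\end{equation}
Now \eqref{eq:growth} gives $\prod_{j<k}(1+h_j)\le2e^{Ck/\sqrt L}$. Because $h_j\le40$, it follows that $\sum_{j<k}h_j\le C(1+k/\sqrt L)$. Finally $\mu h_j\le\frac12$, so $Q(\mu)\ge\exp(-2\mu\sum_{j<k}h_j)$. Substituting this in \eqref{eq:energy} and using $\Lambda\le3$ proves ii).
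\end{proof}

The horizon $k$ is arbitrary, and the prefactor in \eqref{eq:rate} does not depend on $n$. So the worst-case time constant is at least of order $L/\mu$ for fixed sizes, and at least of order $\sqrt{L\Lambda}/\mu$ for all rules. In particular, the range $\alpha>\frac12$ in Theorem \ref{th:R} cannot be extended below $\frac12$. On these examples coordinate blocks reach the optimal exponent as well.

\begin{cor}\label{cor:coord}
Fix $\nu$ and $\sigma_0$ in Example \ref{ex}, and let $\alpha$, $L/\Lambda$, $\ell$ and $T$ be as in Theorem \ref{th:R}. For all $k_0$ and $\zeta$ and all large $M$, Algorithm \ref{alg} with sampling \textup{(C)} satisfies the bound \eqref{eq:rate} for $k\le k_0$ with probability at least $1-\zeta$.
\end{cor}
\begin{proof}
Drive both samplings by the same $t_k$. By Lemma \ref{lem:limit}, their first $k_0$ residual norms differ by $o(1)$ in probability. Apply Theorem \ref{th:R} with $\zeta/2$ and enlarge the constant in \eqref{eq:rate}.
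\end{proof}

\section{Conclusion}
\label{sec4}

Under exact line search, the block size is enough to accelerate column-block gradient descent. For randomly rotated blocks, the best worst-case time constant over all block-size rules is $(\sqrt{L\Lambda}/\mu)(L/\Lambda)^{o(1)}$ once $\Lambda/\mu$ exceeds an absolute constant. It is reached by independent sizes whose law uses only $n$, $L$ and $\Lambda$, and on linear systems the residual never increases.

The results have three limits. They are local for nonlinear systems. The constants are large, and we make no claim about running times or about beating momentum methods. Finally, for coordinate blocks the exponent $\frac12$ is reached only in the setting of Corollary \ref{cor:coord}, and the best exponent over all Jacobians remains open.

\end{document}
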